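# Throughput-Optimal Topology Switching for Cross-Silo Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Marfoq et al. measure an overlay for cross-silo federated learning by its max-plus cycle time, and look for the fastest strongly connected overlay. We ask what changes if the overlay may vary over time but must remain strongly connected in every round. It turns out that a sequence of overlays can be much faster than every single overlay. For $N$ silos, the largest speed-up is $\Theta(N)$ with arbitrary delays, between $\lfloor\sqrt{N/2}\rfloor$ and $\sqrt{8N}$ with metric delays, and $\Theta(N^{1/3})$ with geographic delays. For metric delays we give an explicit formula for the optimal cycle time, exact up to a universal constant. A periodic sequence of undirected trees attains it, so switching removes the unbounded advantage of directed overlays. A similar formula holds with heterogeneous access links. There it is attained on a fixed network of degree three by reversing one path per round.

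## 1 Introduction

In cross-silo federated learning, a group of data centers trains a common model by alternating local computation with exchanges of models. The graph of these exchanges is the *overlay*. Each silo waits only for its own in-neighbours, so the starting times of the rounds follow a linear recurrence in the max-plus algebra [2]. Marfoq, Xu, Neglia, and Vidal [1] used this fact to pose the Minimal Cycle Time problem (MCT): find the strongly connected overlay with the smallest average time per round. When access links are not a bottleneck, they showed that a minimum spanning tree is the best undirected overlay, that directed overlays can be arbitrarily faster, and that the best directed overlay is NP-hard to find. For metric delays they obtained a $3N$-approximation from a ring. We know of no better published guarantee.

Several designs let the overlay vary. MATCHA [3] samples matchings, Do et al. [4] let silos stop waiting for slow neighbours in some rounds, Shah and Blier [5] schedule rotating cliques, and Zhang et al. [6] vary the mixing matrix to save energy. A round can always be shortened by leaving the network disconnected, so such comparisons do not isolate the effect of switching. This leaves the following question.

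> If every round must use an overlay that is feasible for MCT, can a sequence of overlays beat the optimum of MCT, and by how much?

One might expect a negative answer, since every overlay in the sequence is at best optimal. The answer is positive for the following reason. On a fixed overlay with cycle time $\tau$, each silo of a circuit absorbs at most $\tau$ units of its delay on average. Under switching, a silo can run ahead of the others for $p$ rounds and then absorb $p\tau$ units at once. If $p$ silos take turns, one of them is always ready, and they never need to send messages to each other.

We turn this observation into schedules that are optimal up to a constant factor on every metric network, and we determine the order of the largest speed-up in several classes of networks (Sect. 3). To our knowledge, the question has not been studied before.

Some of our tools have precedents. Connectivity in every round is the 1-interval connectivity of Kuhn et al. [7], and our lower bounds start from the standard flooding argument for that model. Stars with a rotating center, and related sequences of trees, are known as worst cases for random walks [8] and for decentralized optimization [9, 10], because information needs many rounds to cross them. We use the same effect constructively, and at all scales at once. Optimal growth rates of max-plus matrix products were studied by Gaubert [11]. They are uncomputable for general finite families of matrices [12].

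## 2 Problem Formulation

### 2.1 Connectivity graph and delays

We use the model of [1]. There is a set $\mathcal V$ of $N\ge2$ silos and a strongly connected (*strong*) connectivity graph $\mathcal G_c$. An *overlay* is a strong spanning subdigraph of $\mathcal G_c$. It is *undirected* if it contains the reverse of each of its arcs. Silo $i$ computes for a time $\sigma_i\ge0$ per round, and $\sigma=\max_i\sigma_i$. An arc $(i,j)$ of an overlay $\mathcal G$ has delay

$$d_{\mathcal G}(i,j)=\sigma_i+l(i,j)+\frac{M}{\min\left(\frac{C_{\rm UP}(i)}{{\rm out}_{\mathcal G}(i)},\ \frac{C_{\rm DN}(j)}{{\rm in}_{\mathcal G}(j)},\ A(i,j)\right)}.\tag{1}$$

Here $l$ is the latency, $M$ the model size, $C_{\rm UP}$ and $C_{\rm DN}$ the access link capacities, $A$ the bandwidth available in the core, and ${\rm out}$, ${\rm in}$ the degrees.

Let $d(i,j)=\sigma_i+l(i,j)+M/A(i,j)$ for $i\ne j$, and $d(i,i)=0$. The network is *edge-capacitated* if $d_{\mathcal G}=d$ for all overlays. We call the general case *node-capacitated*.

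As in [1], the network is *Euclidean* if $\mathcal G_c$ is complete and $d$ is symmetric and satisfies the triangle inequality. No embedding is implied. We say that it is *geographic in $X$* if $\mathcal G_c$ is complete and $d(i,j)=\varepsilon+{\rm dist}(\xi_i,\xi_j)$ for $i\neq j$, for some $\varepsilon\ge0$ and points $\xi_i$ of the space $X$.

### 2.2 Time per communication round

A *schedule* is a sequence $\mathcal S=(\mathcal G_0,\mathcal G_1,\dots)$ of overlays. Silo $j$ starts round $k$ at time $t_j(k)$, where $t_j(0)=0$ and

$$t_j(k+1)=\max\Big\{t_j(k)+\sigma_j,\ \max_{(i,j)\in\mathcal G_k}\big(t_i(k)+d_{\mathcal G_k}(i,j)\big)\Big\}.\tag{2}$$

The *cycle time* of the schedule is $\tau(\mathcal S)=\limsup_{k\to\infty}\max_i t_i(k)/k$. For a fixed overlay, it is the maximum of $\sigma$ and the mean arc delays of the elementary circuits [1, 2].

### 2.3 Optimization problem

> **Switching Minimal Cycle Time (S-MCT)**
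>
> **Input:** the connectivity graph and the parameters in (1).
>
> **Output:** a schedule with cycle time as small as possible.

Let $\tau_{\rm sw}$ be the infimum of $\tau(\mathcal S)$ over all schedules, periodic or not. Let $\tau_{\rm fix}\ge\tau_{\rm sw}$ be the optimum of MCT. When $\tau_{\rm sw}>0$, the *switching gain* of the network is $\tau_{\rm fix}/\tau_{\rm sw}$.

## 3 Theoretical Results and Algorithms

Table 1 summarizes our two algorithms. They are described in Appendix A, and the proofs are in Appendix B.

**Table 1:** Algorithms for S-MCT on Euclidean networks. Both return a schedule of period at most $N/2$.

| Network | Overlays | Algorithm | Complexity | Guarantee |
|---|---|---|---|---|
| Edge-capacitated | Undirected trees | 1 | $O(N^2\log N)$ | 41-approximation (Prop. 3.2) |
| Node-capacitated | In- and out-degrees at most 2 | 2 | $O(N^2\log N)$ | 201-approximation (Prop. 3.5) |

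### 3.1 Edge-capacitated networks

Let $\rho_r(i)$ be the delay from silo $i$ to its $r$-th nearest other silo, and define

$$\beta=\min_{i\in\mathcal V}\ \max_{1\le r\le N-1}\frac{\rho_r(i)}{r}.\tag{3}$$

**Proposition 3.1.** *In a Euclidean edge-capacitated network, $\tau_{\rm sw}\ge\max(\sigma,\beta)$.*

This bound only counts the silos near one point and ignores their mutual delays. It is nevertheless tight up to a constant.

**Proposition 3.2.** *In a Euclidean edge-capacitated network, Algorithm 1 returns a schedule of undirected spanning trees with cycle time at most $\sigma+40\beta$. Hence*

$$\max(\sigma,\beta)\le\tau_{\rm sw}\le\sigma+40\beta .$$

In particular, these trees are within a factor 41 of every fixed directed overlay. No constant factor is possible for fixed undirected overlays [1, App. C].

Throughput counts rounds, so it matters how much averaging a round performs. Each tree admits a symmetric doubly stochastic consensus matrix that contracts the disagreement between silos by a factor at most $1-1/(8N^2)$. No doubly stochastic matrix on a directed ring does better than $1-\pi^2/(2N^2)$ (Appendix B.7). Each round of our schedule therefore has a worst-case guarantee of at least the same order as a round of the ring in [1].

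The next result says how much switching can gain.

**Proposition 3.3.** *Let $\Gamma$ be the supremum of the switching gain over a class of edge-capacitated networks with $N$ silos.*

*(a) For arbitrary networks, $(N-3)/6\le\Gamma\le N$. The lower bound holds with $\mathcal G_c$ complete and symmetric delays.*

*(b) For Euclidean networks, $\lfloor\sqrt{N/2}\rfloor\le\Gamma\le\sqrt{8N}$.*

*(c) For geographic networks in $\mathbb R^D$ with $D$ fixed, $\Gamma=\Theta\big(N^{(D-1)/(2D-1)}\big)$. On a two-dimensional sphere, $\Gamma=\Theta(N^{1/3})$.*

*(d) For Euclidean networks, if both MCT and S-MCT are restricted to undirected overlays, then $\Gamma\le N/2$, with equality for even $N$.*

Simple forms of switching cannot produce these gains.

**Proposition 3.4.** *A schedule that uses $m$ distinct overlays has cycle time at least $\tau_{\rm fix}/m$. A schedule made of directed rings is never faster than the best fixed ring.*

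### 3.2 Node-capacitated networks

The trees of Algorithm 1 have large degrees, which (1) penalizes when access links are slow. Algorithm 2 avoids this. Each silo communicates with at most three silos during the whole training, and only the directions of the links change.

Let $\mu_i=M/C_{\rm UP}(i)$ and $\nu_i=M/C_{\rm DN}(i)$. In a Euclidean network, the delays

$$\hat d(i,j)=d(i,j)+\mu_i+\nu_i+\mu_j+\nu_j\qquad(i\ne j)$$

are again symmetric and satisfy the triangle inequality. Let $\hat\beta$ be the quantity (3) computed from $\hat d$.

**Proposition 3.5.** *In a Euclidean node-capacitated network with arbitrary uplink and downlink capacities,*

$$\max(\sigma,\hat\beta/5)\le\tau_{\rm sw}\le\sigma+40\hat\beta ,$$

*and the schedule of Algorithm 2 satisfies the upper bound. The largest switching gain over these networks is $\Theta(\sqrt N)$.*

## 4 Numerical Examples

We have not optimized the constants in Table 1. The following examples, computed by hand, show that switching already helps at cross-silo sizes.

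**Two sites.** Each of two sites hosts $n$ silos. Delays are $\varepsilon$ within a site and $\varepsilon+\Delta$ across sites, with $\sigma\le\varepsilon$. Every fixed undirected overlay has cycle time $\varepsilon+\Delta$.

Consider the schedule of period $n$ whose $i$-th overlay links the $i$-th silos of the two sites to each other and to all silos of their own site. Suppose that all the values $t_j(k)-\varepsilon k$ are at most $T$ when a period starts. After $i$ rounds they are still at most $T$ for silos of index larger than $i$, and at most $T+\Delta$ for the others. The cycle time is therefore at most $\varepsilon+\Delta/n$. With $n=10$, $\varepsilon=30$ ms and $\Delta=100$ ms, the minimum spanning tree needs 130 ms per round, and these trees need at most 40 ms.

**Eight silos.** Give eight silos the radii $0,0,1,1,1,1,1,3$, let $d(i,j)$ be the sum of the two radii, and let $\sigma=0$. Every elementary circuit through the last silo has mean delay at least 2, so $\tau_{\rm fix}\ge2$.

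Now let the five silos of radius 1 take turns as the only relay from the first silo to the second. All remaining silos receive from the second and send to the first. This schedule has cycle time at most 1 (Appendix B.4). The same construction gains a factor 7 with 98 silos.

## 5 Conclusions

A fixed overlay can lose a polynomial factor in throughput, even against schedules that are strongly connected in every round. On Euclidean networks, the best schedule is described up to a constant by the delays from a single silo to the others.

These are results about throughput in the delay model of [1]. We have not run training experiments, and we do not claim that the number of rounds needed for training is unchanged. The complexity of solving S-MCT exactly remains open, as does its approximability without the triangle inequality.

## A Approximation Algorithms for S-MCT

Both algorithms start from the following layout. Algorithm 1 computes it from $d$, and Algorithm 2 from $\hat d$.

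1. Choose a silo $c$ attaining the minimum in (3). Rank the silos from $0$ to $N-1$ by their delay from $c$, with $c$ first.
2. Let $L$ be the largest integer with $2^{L+2}-2\le N$, and let $P=2^L$.
3. For $0\le\ell\le L$, the silos of ranks $2^{\ell+1}-2,\dots,2^{\ell+2}-3$ form *level* $\ell$. Split them arbitrarily into an *upper team* $\{u_{\ell,a}\}$ and a *lower team* $\{w_{\ell,a}\}$, each indexed by $a$ modulo $2^\ell$.
4. The remaining silos are *spares*. There are fewer than $4P$ of them.

In round $k$, the silos $u_{\ell,k}$ and $w_{\ell,k}$ are *active*, and the other team members are *idle*. Silos of level 0 are always active.

**Algorithm 1 (undirected trees).** The overlay of round $k$ is built as follows.

1. Form the *spine*, the path $u_{0,k},u_{1,k},\dots,u_{L,k},w_{L,k},\dots,w_{1,k},w_{0,k}$.
2. Attach every spare to $u_{L,k}$.
3. For an idle silo of level $\ell$ and index $a$, let $f=((k-a)\bmod2^\ell)/2^\ell$, and let $v$ be the active silo of its team. Attach the idle silo to the predecessor of $v$ on the spine if $f<1/5$, to the successor of $v$ if $f>4/5$, and to $v$ otherwise.

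**Algorithm 2 (bounded degree).** If $N\le5$, use a fixed directed ring. Otherwise $L\ge1$, and we proceed as follows.

1. Build an acyclic digraph $F$ with the arcs $w_{\ell-1,a}\to w_{\ell,a}$ and $u_{\ell,a}\to u_{\ell-1,a}$, for $1\le\ell\le L$ and $0\le a<2^\ell$.
2. For $0\le a<P$, add to $F$ a directed path from $w_{L,a}$ to $u_{L,a}$, called *rung* $a$. The interior silos of the rungs are the spares, divided as evenly as possible.
3. Let $\Pi_k$ be the path of $F$ from $w_{0,0}$ to $u_{0,0}$ through rung $k\bmod P$. The overlay of round $k$ is $F$ with $\Pi_k$ reversed.

Both schedules have period $P\le N/2$ and $O(N)$ arcs per round. The running time is dominated by sorting the delays from each silo.

## B Proofs

### B.1 Journeys and timetables

In this subsection, arc delays are arbitrary non-negative numbers.

In each round $k$, a *journey* either follows an arc of $\mathcal G_k$ and pays its delay, or stays at its silo $i$ and pays $\sigma_i$. By (2), $\max_i t_i(K)$ is the largest amount paid by a journey in the first $K$ rounds. Journeys that never move give $\tau(\mathcal S)\ge\sigma$.

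**Lemma B.1** (flooding, cf. [7]). *From any silo and any starting round, journeys of $r\le N-1$ rounds can end in at least $r+1$ silos.*

*Proof.* The set of reachable silos never shrinks. While it differs from $\mathcal V$, the current overlay has an arc leaving it. ∎

A *timetable of speed $\lambda$* assigns to each silo $i$ and round $k$ a non-empty interval $I_i(k)=[x_i(k),y_i(k)]$. The intervals must be uniformly bounded and satisfy $x_i(k+1)=y_i(k)-\lambda$. An arc $(i,j)$ of $\mathcal G_k$ is *on time* if

$$x_i(k)+d_{\mathcal G_k}(i,j)\le y_j(k).$$

**Lemma B.2.** *If all arcs are on time in all rounds, then $\tau(\mathcal S)\le\sigma+\lambda$.*

*Proof.* We show by induction that $t_i(k)\le C+(\sigma+\lambda)k+x_i(k)$, where $C$ is chosen to make this true for $k=0$. Every term on the right of (2) is at most $C+(\sigma+\lambda)k+\sigma+y_j(k)$. This equals $C+(\sigma+\lambda)(k+1)+x_j(k+1)$. ∎

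In our timetables each silo has a *period* $p$, a *phase* $a$, and a *window* $[h^-,h^+]$ of length $p\lambda$. Its intervals are given by

$$x(k)=h^-+\lambda\big((a-k)\bmod p\big),\qquad y(k)=h^+-\lambda\big((k-a)\bmod p\big).\tag{4}$$

They satisfy $x(k+1)=y(k)-\lambda$. When $k\equiv a\pmod p$, the silo is active and its interval is the whole window. In the other rounds, its interval is a single point of $[h^-+\lambda,\,h^+-\lambda]$.

### B.2 Proof of Proposition 3.1

For each silo $i$ there is an $r\in\{1,\dots,N-1\}$ with $\rho_r(i)\ge\beta r$. By Lemma B.1, journeys of $r$ rounds from $i$ reach at least $r$ other silos. One of them, say $j$, has $d(i,j)\ge\rho_r(i)$. By the triangle inequality, the journey to $j$ pays at least $\beta r$.

Continue in the same way from $j$. For infinitely many $K$, this gives a journey that pays at least $\beta K$ in the first $K$ rounds. ∎

### B.3 Proof of Proposition 3.2

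Each overlay is a path with leaves attached, and so is a spanning tree. If $\beta=0$, all delays vanish. Otherwise we take $\beta$ as the unit of time. The silo of rank $r$ is then within delay $r$ of $c$, so

$$d(i,j)\le{\rm rank}(i)+{\rm rank}(j).\tag{5}$$

Ranks are below $4\cdot2^\ell$ at level $\ell$, and below $8P$ for spares.

Let $\lambda=40$ and $H=40P$, and set

$$W_\ell=[H-52\cdot2^\ell,\ H-12\cdot2^\ell].\tag{6}$$

The silos $u_{\ell,a}$ and $w_{\ell,a}$ get period $2^\ell$ and phase $a$. Their windows are $W_\ell$ and $-W_\ell$, respectively. Spares get period 1 and window $[-20,20]$.

We use the following criterion. If some $z\in I_i(k)$ satisfies $[z-d(i,j),\,z+d(i,j)]\subseteq I_j(k)$, then both arcs between $i$ and $j$ are on time.

Consider an upper silo $i$ of level $\ell$, and let $v$ be the active silo of its team. Write points as $z=H-\theta\,2^\ell$. The table lists the relevant silos $j$ of the spine, with delay bounds from (5).

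| Silo $j$ | $I_j(k)$ in terms of $\theta$ | Bound on $d(i,j)/2^\ell$ | Criterion holds for $\theta$ in |
|---|---|---|---|
| predecessor of $v$ ($\ell\ge1$) | $[6,26]$ | 6 | $[12,20]$ |
| $v$ | $[12,52]$ | 8 | $[20,44]$ |
| successor of $v$ ($\ell<L$) | $[24,104]$ | 12 | $[36,92]$ |
| successor of $v$ ($\ell=L$) | $[28,68]$ | 8 | $[36,60]$ |

If $i$ is idle, its interval is the point $\theta=12+40f<52$. The thresholds $f=1/5$ and $f=4/5$ correspond to $\theta=20$ and $\theta=44$, so the edge chosen by the algorithm meets the criterion. If $i=v$, its interval contains $\theta=52$, so the edge to its successor meets the criterion.

The reflection $z\mapsto-z$ exchanges the upper and lower windows, reverses the spine, and replaces $f$ by $1-f$. The same check therefore covers the lower teams.

Finally, the interval of a spare contains 0, and its delay to $u_{L,k}$ is at most $12P$. Since $W_L=[-12P,28P]$, the criterion holds for its edge. Lemma B.2 gives the bound $\sigma+40\beta$. ∎

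### B.4 Proof of Proposition 3.3

All our examples have $\sigma=0$.

**(a) Upper bound.** Let $b$ be the smallest number such that the arcs of delay at most $b$ form a strong digraph. Then $\tau_{\rm fix}\le\max(\sigma,b)$. By the minimality of $b$, there is a non-empty $U\subsetneq\mathcal V$ such that all arcs leaving $U$ have delay at least $b$. By Lemma B.1, a journey can leave $U$ within $|U|$ rounds and return within $N-|U|$ further rounds. Repeating this gives $\tau_{\rm sw}\ge\max(\sigma,b/N)$.

**(a) Lower bound.** Let $n=N-3\ge1$, and take silos $u,w,o,v_1,\dots,v_n$. The pairs $\{u,v_j\}$ and $\{w,v_j\}$ have delay 0, and all other pairs have delay 1. An elementary circuit through $o$ has at least two arcs of delay 1 and at most four of delay 0. Hence $\tau_{\rm fix}\ge1/3$.

Consider the schedule of period $n$ whose $i$-th overlay has the undirected edges $\{u,v_j\}$ for $j\le i$, the undirected edges $\{w,v_j\}$ for $j\ge i$, and the arcs $w\to o\to u$. This overlay is strong. Suppose that all the times in (2) are at most $T$ when a period starts. By induction, after $i$ rounds:

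- $w$ and the $v_j$ with $j>i$ have time at most $T$;
- $o$ has time at most $T+1$;
- all other silos have time at most $T+2$.

Thus $\tau_{\rm sw}\le2/n$, and the gain is at least $n/6$.

**(b) Upper bound.** A *broom* is an overlay made of a directed path, its *handle*, and two arcs for each other silo: one from the end of the handle and one to its start. This overlay appears in [1, App. E.3]. Each elementary circuit consists of the handle and one more silo.

Rank the silos as in Appendix A. Let $n=\lceil\sqrt{2N}\rceil\le N$, and take the ranks $0,\dots,n-2$ as the handle. By (5), the delay of an elementary circuit is at most $2\beta$ times the sum of its ranks. Its mean delay is therefore at most

$$\frac{(n-1)(n-2)+2(N-1)}{n}\,\beta=\Big(n+\frac{2N}{n}-3\Big)\beta\le\sqrt{8N}\,\beta.$$

Proposition 3.1 now gives $\tau_{\rm fix}\le\sqrt{8N}\,\tau_{\rm sw}$.

**(b) Lower bound.** Let $n=\lfloor\sqrt{N/2}\rfloor-1$. We may assume $n\ge1$. Let $m=N-2n-1$. The delay between two silos is the sum of their radii, which are as follows:

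- a top team and a bottom team, each of $n$ silos, have radius 0;
- a middle team of $m$ silos has radius $(n+1)/2$;
- one outlier has radius $(m+n)/2$.

An elementary circuit pays twice the radius of each of its silos. Since $N\ge2(n+1)^2$, we have $m+n\ge(n+1)(2n+1)$. An elementary circuit through the outlier and $j$ middle silos thus has mean delay at least

$$\frac{m+n+j(n+1)}{2n+1+j}\ge n+1.$$

Hence $\tau_{\rm fix}\ge n+1$.

For the schedule, the members of each team are active in turn. Each round uses the broom whose handle consists of the active top, middle, and bottom silos, in this order. Let $\lambda=1$ and $h=(m+n-1)/2$. The period of a team is its size. The three windows are $[h-n,h]$, $[-m/2,m/2]$, and $[-h,n-h]$. The outlier has period 1 and window $[-1/2,1/2]$.

The two arcs of the handle are on time, because

$$h-n+\tfrac{n+1}{2}=\tfrac m2,\qquad-\tfrac m2+\tfrac{n+1}2=n-h.$$

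A silo $i$ of radius $R$ outside the handle has both arcs on time if $x_i(k)+R\le h$ and $y_i(k)-R\ge-h$. For top and bottom silos, this holds because their windows lie in $[-h,h]$. For idle middle silos, it holds because their intervals lie in $[1-m/2,\,m/2-1]$. For the outlier, it holds with equality. Lemma B.2 gives $\tau_{\rm sw}\le1$.

**(c) Upper bound.** Any $r$ points in a ball of radius $R$ in $\mathbb R^D$ lie on a path of length at most $C_DR\,r^{1-1/D}$ [13]. To see this, cut an enclosing cube into $\lceil r^{1/D}\rceil^D$ cells and visit them in snake order. The bound for $D=2$ also holds on a sphere, because the exponential map is a 1-Lipschitz map from a disc onto a cap of the same radius.

The first $r$ silos lie within distance $r\beta$ of $c$, and $\varepsilon\le\rho_1(c)\le\beta$. Use such a path through them as the handle of a broom. All delays are at most $2N\beta$, so every elementary circuit has mean delay at most

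$$\big(1+C_D\,r^{1-1/D}+4N/r\big)\beta.$$

Take $r=\min(N-1,\lceil N^{D/(2D-1)}\rceil)$ and apply Proposition 3.1.

**(c) Lower bound.** Let $\varepsilon=0$ and $\xi_N=(-N,0,\dots,0)$. Place the silos $i<N$ with $2^j\le i<2^{j+1}$ at distinct points of a grid in the cube $[2\cdot2^j,3\cdot2^j]\times[0,2^j]^{D-1}$. The grid spacing is $2^j/\lceil2^{j/D}\rceil\ge2^{j(1-1/D)}/2$. This cube is at distance at least $2^{j-1}$ from the other cubes.

Every arc leaving a silo $i<N$ therefore has delay at least $i^{1-1/D}/4$. Every arc leaving silo $N$ has delay at least $N$. An elementary circuit through silo $N$ and $m\ge1$ other silos has mean delay at least

$$\frac{N+\frac14\sum_{i=1}^m i^{1-1/D}}{m+1}\ge\frac1{16}\Big(\frac Nm+m^{1-1/D}\Big)\ge\frac1{16}N^{(D-1)/(2D-1)}.$$

The last step follows by comparing $m$ with $N^{D/(2D-1)}$. This is a lower bound on $\tau_{\rm fix}$.

On the other hand, $\|\xi_i\|\le(3+\sqrt D)\,i$ for all $i$. So $\rho_r(1)\le(3+\sqrt D)(r+2)$ and $\beta\le3(3+\sqrt D)$. Proposition 3.2 gives $\tau_{\rm sw}=O(1)$.

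For the sphere, scale the planar example into a cap small enough that distances are distorted by a factor at most 2. Cycle times are monotone and homogeneous in the delays, so the gain changes by a bounded factor.

**(d)** Define $b$ and $U$ as in (a). By symmetry, the arcs of delay at most $b$ form an undirected overlay, and the journey in (a) also pays at least $b$ when it returns to $U$. Hence $\tau_{\rm sw}\ge\max(\sigma,2b/N)$, and the gain is at most $N/2$. The two-site example of Sect. 4 with $\varepsilon=0$ attains this value. ∎

### B.5 Proof of Proposition 3.4

If $\tau_{\rm fix}=\sigma$, the first claim is immediate. Otherwise every overlay has an elementary circuit of mean delay at least $\tau_{\rm fix}$. Among the first $K$ rounds, some overlay is used at least $K/m$ times. Let a journey advance along such a circuit in those rounds and wait in the others. It pays at least $(K/m-N)\tau_{\rm fix}$.

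For the second claim, sum the inequalities $t_j(k+1)\ge t_i(k)+d_{\mathcal G_k}(i,j)$ over the arcs of the ring $\mathcal G_k$. In each round, $\sum_i t_i$ increases by at least the total delay of the shortest ring. Together with $\tau(\mathcal S)\ge\sigma$, this proves the claim. ∎

### B.6 Proof of Proposition 3.5

**Reduction to $\hat d$.** Let $e(i,j)=d(i,j)+2\mu_i+2\nu_j$. By (1), every overlay satisfies

$$d_{\mathcal G}(i,j)\ge\max\big(d(i,j),\mu_i,\nu_j\big)\ge e(i,j)/5.$$

If all in- and out-degrees are at most 2, then also $d_{\mathcal G}\le e$.

Moreover, $e(i,j)=\hat d(i,j)+\phi_i-\phi_j$ with $\phi_i=\mu_i-\nu_i$. The terms $\phi$ telescope along a journey. So $e$ and $\hat d$ give every schedule the same cycle time, and so do $e/5$ and $\hat d/5$. The proof in B.2, applied to $\hat d/5$, gives the lower bound. For the upper bound, it suffices to check the degrees and to analyse Algorithm 2 with delays $\hat d$. We take $\hat\beta$ as the unit of time, so that (5) holds for $\hat d$.

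If $N\le5$, a ring has mean delay at most $N-1\le4$ by (5). Assume from now on that $N\ge6$.

**The overlays are strong.** The paths $\Pi_k$ and $\Pi_{k+1}$ share only their endpoints, because $k$ and $k+1$ differ modulo 2. Thus $\Pi_{k+1}$ and the reverse of $\Pi_k$ form a circuit of $\mathcal G_k$. From any silo outside $\Pi_k$, following arcs of $F$ forwards or backwards reaches $\Pi_k$ without using an arc of $\Pi_k$. So $\mathcal G_k$ is strong. Each silo is incident to at most three arcs, and hence its in- and out-degrees are at most 2.

**The timetable.** Choose $m\in\{1,2,3,4\}$ so that the number of spares lies in $[(m-1)P,\,mP)$. Each rung has $m$ or $m+1$ arcs. All ranks are below $(4+m)P$, so all delays are at most $\delta=2(4+m)P$.

Let $\lambda=40$. Give the teams the periods, phases, and windows $\pm W_\ell$ of B.3, but choose $H$ in (6) so that $2H-64P=(m+1)\delta$. Then $W_L$ is the translate of $-W_L$ by $(m+1)\delta$. Spares on rung $a$ get period $P$, phase $a$, and equally spaced windows between these two.

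**Rung arcs.** Consecutive windows on a rung differ by a shift $s\in\{\delta,\ \delta(m+1)/m\}$. If the rung is not reversed, its intervals are points that increase by $s\ge\delta$ along each arc, so its arcs are on time. If it is reversed, its intervals are whole windows, and we need $s+\delta\le40P$. This holds because

$$\frac{s+\delta}{P}\le\frac{2(4+m)(2m+1)}{m}\le36\qquad\text{for }m=1,2,3,4.$$

**Tree arcs.** Such an arc joins a child at level $\ell$ to its parent at level $\ell-1$. Its delay is at most $6\cdot2^\ell$. It is reversed exactly when the child is active, and the parent is then active too.

Suppose first that the child is idle, so that $x_{\rm child}=y_{\rm child}$. The phases of child and parent agree modulo $2^{\ell-1}$, and $q\bmod2^\ell\ge q\bmod2^{\ell-1}$ for every integer $q$. By (4) and (6),

$$y_{\rm child}+6\cdot2^\ell\le y_{\rm parent}\ \text{ in the upper tree},\qquad x_{\rm parent}+6\cdot2^\ell\le x_{\rm child}\ \text{ in the lower tree}.$$

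Both arcs are therefore on time.

Suppose now that the child is active. The reversed upper arc goes from parent to child, and

$$x_{\rm parent}+6\cdot2^\ell=H-20\cdot2^\ell\le H-12\cdot2^\ell=y_{\rm child}.$$

The reversed lower arc goes from child to parent, and

$$x_{\rm child}+6\cdot2^\ell=-H+18\cdot2^\ell\le-H+26\cdot2^\ell=y_{\rm parent}.$$

Lemma B.2 gives the bound $\sigma+40\hat\beta$.

**The gain.** Let $r=\lceil\sqrt N\rceil$. Build $F$ as in steps 1 and 2 of Algorithm 2 on the silos of rank at least $r$, taken in rank order. Join its sink to its source by a path through the first $r$ silos. This fixed overlay is strong and has in- and out-degrees at most 2.

Each elementary circuit contains the first $r$ silos, two silos of each level, and at most four spares. Its ranks sum to at most

$$r^2+\sum_{\ell\le L}2\,(r+2^{\ell+2})+4N=O(N).$$

It has at least $r$ arcs, so $\tau_{\rm fix}\le\max\big(\sigma,O(\sqrt N)\hat\beta\big)=O(\sqrt N)\,\tau_{\rm sw}$.

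Conversely, take the example of B.4(b), which has $\beta\le1$ by Proposition 3.1, and set $\mu_i=\nu_i=1$. Then $\hat\beta\le5$, so $\tau_{\rm sw}=O(1)$. Since $d_{\mathcal G}\ge d$, we still have $\tau_{\rm fix}\ge\lfloor\sqrt{N/2}\rfloor$. ∎

### B.7 Contraction per round

We include the standard argument behind the comparison with the ring in Sect. 3.1 (cf. [14]). On a tree, use the lazy Metropolis weights $\mathbf A_{ij}=1/(2\max(\deg i,\deg j))$ on the edges, and put the remaining mass on the diagonal. This matrix is symmetric, doubly stochastic, and positive semidefinite.

A unit vector $z$ with zero sum has two entries that differ by at least $1/\sqrt N$. Along the tree path between them, the sum of the values $1/\mathbf A_{ij}$ is at most $4\sum_i\deg i<8N$. The Cauchy–Schwarz inequality gives $z^\top(\mathbf I-\mathbf A)z\ge1/(8N^2)$. So $\mathbf A$ has norm at most $1-1/(8N^2)$ on vectors with zero sum.

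On a directed ring, a doubly stochastic matrix has the form $(1-\alpha)\mathbf I+\alpha\mathbf C$, where $\mathbf C$ is the cyclic shift. It has the eigenvalue $1-\alpha+\alpha\exp(2\pi\mathrm i/N)$, whose modulus is at least $\cos(\pi/N)\ge1-\pi^2/(2N^2)$.
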